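# The critical noise for quasi-synchronization in mean of asynchronous bounded confidence opinion dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Wang, Chen and Shen introduced quasi-synchronization in mean for $n$ noisy agents who meet in random groups. Their admissible noise amplitude is at most $\exp(-(1+o(1))n^2\log n)$. We obtain an inverse polynomial amplitude for every distribution of the group size, provided that an agent's inertia depends only on the time, the group and its neighbor set. We then determine the critical noise asymptotically for symmetric weights, bounded groups and bounded noise of fixed shape. For the Deffuant-Weisbuch model with fixed confidence threshold $\epsilon<1$, the critical standard deviation is $(1+o(1))\epsilon/(\sqrt n\log n)$. Finally, we show that some restriction on the inertia is necessary: with history-dependent inertia, four agents can fail to synchronize in mean under arbitrarily small noise.

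**Keywords:** quasi-synchronization in mean, critical noise, asynchronous, bounded confidence, Deffuant-Weisbuch model

## 1 Introduction

Noise can merge the clusters of a bounded confidence model. For the synchronous Hegselmann-Krause (HK) model this was proved by Su, Chen and Hong [2], and the time needed was studied in [3]. Under small noise, the HK agents never separate again once they are all neighbors.

Asynchronous models, such as the Deffuant-Weisbuch (DW) model [4], lack this property, because an agent who is not selected can wander off. Su, Wang, Chen and Shen [1] therefore asked that the *expected* opinion diameter be asymptotically at most the confidence threshold. Their main theorem asserts this for noise amplitudes up to an explicit $\bar\delta\le\exp(-(1+o(1))n^2\log n)$. We know of no later improvement of this bound.

Other work suggests that much larger noise is tolerated. Simulations and asymptotic analyses describe clusters that diffuse and merge [5, 6, 7]. Without a confidence threshold, noisy pairwise averaging keeps the empirical variance small [8]. Diffusion with full or partial resetting has exponential tails [9, 10], and $n$ independent resetting particles spread over a distance of order $\log n$ [11]. This last picture suggests the constant found below. It does not account for the confidence threshold, which removes the restoring force from distant agents.

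In this paper we first raise $\bar\delta$ to an inverse polynomial, for inertia determined by the time, the group and the neighbor set. Next, for symmetric weights, bounded groups and bounded noise of fixed shape, we find the best possible $\bar\delta$ up to a factor $1+o(1)$. Last, we show that the conclusion of [1] can fail for history-dependent inertia. No result of [1] is used. Our proofs borrow two standard devices, absolute probability sequences [12] and exponential drift estimates [13].

Section 2 describes the model, Section 3 states and proves the results, and Section 4 concludes.

## 2 Model description and preliminaries

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and $\epsilon\in(0,1]$. The groups $\mathcal U(t)\subseteq\mathcal V$ are i.i.d. A group has size $k$ with probability $p_k$ and is uniform given its size. Put
$$p=\sum_{k\ge2}p_k>0,\qquad \kappa=\sum_{k\ge2}kp_k .$$
The noises $\xi_i(t)$ are i.i.d. and independent of the groups. They have mean zero and variance $\sigma^2>0$, and $|\xi_i(t)|\le\delta$.

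The neighbor set of $i\in\mathcal U(t)$ is $\mathcal N_i(t)=\{j\in\mathcal U(t)\setminus\{i\}:|x_j(t)-x_i(t)|\le\epsilon\}$. Other agents have no neighbors. The opinions $x(t)\in[0,1]^n$ evolve by
$$x(t+1)=\Pi\big(W(t)x(t)+\xi(t+1)\big),\tag{2.1}$$
where $\Pi$ truncates each coordinate to $[0,1]$ and $W(t)$ is the following stochastic matrix. If $\mathcal N_i(t)=\emptyset$, then $W_{ii}=1$. Otherwise $W_{ii}=\alpha_i(t)$ and $W_{ij}=(1-\alpha_i(t))/|\mathcal N_i(t)|$ for $j\in\mathcal N_i(t)$. The inertia $\alpha_i(t)$ lies in $[\alpha,1-\alpha]$, where $0<\alpha\le1/2$.

**Definition 2.1** ([1]). Let $d(x)=\max_{i,j}|x_i-x_j|$ and $D=\limsup_{t\to\infty}\mathbf E\,d(x(t))$. The system achieves *quasi-synchronization in mean* (i.m.) if $D\le\epsilon$.

We consider two conditions on the inertia.

- **(A)** $\alpha_i(t)$ is a deterministic function of $i$, $t$, $\mathcal U(t)$ and $\mathcal N_i(t)$.
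- **(S)** $1-\alpha_i(t)=\gamma_k|\mathcal N_i(t)|$ when $|\mathcal U(t)|=k\ge2$, for constants $0<\gamma_k<1/(k-1)$.

Under (S) the matrix $W(t)$ is symmetric. The DW model with inertia $\beta\in(0,1)$ is the case $p_2=1$, $\gamma_2=1-\beta$.

*Remark 2.2.* Condition (A) covers the inertia rules used in the examples of [1], including the HK weights $1/(|\mathcal N_i|+1)$. Our law of the groups is equation (2.5) of [1], on which the proofs there rest. The pairwise independence also listed in (2.4) of [1] fails for the DW model and is not imposed here.

Below, $c$ and $C$ are positive constants that may change from line to line, and $v_\pm=\max\{\pm v,0\}$. Auxiliary symbols are local to each subsection.

## 3 Main Results

### 3.1 Quasi-synchronization i.m. under polynomially small noise

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. If (A) holds and*
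$$\delta\le c_0\,\frac{\alpha^{9/2}\epsilon^2\sqrt\kappa}{n^6\log^2(n/p)},$$
*then for every initial state $D\le 16\,\delta n\log n/\sqrt{\alpha\kappa}\le\epsilon$.*

In this subsection all constants are absolute and $c_0$ is sufficiently small. Put
$$\rho=\frac{\alpha\kappa}{n^2},\quad \lambda=\frac{\sqrt\rho}{2\delta},\quad r=\frac{\alpha\epsilon}4,\quad h=\frac{\alpha^2r}{8n^3},\quad \Lambda=\frac{n^2}\alpha\log^2\frac np,$$
and $\psi(y)=\cosh(\lambda y)-1$. Then
$$h/\delta\ge\lambda h\epsilon\ge\Lambda/(64c_0),\qquad \log(n/\rho)\le C\Lambda.\tag{3.1}$$

For $A\subseteq\mathcal V$, the *free process* on $A$ is (2.1) for the agents of $A$ alone, with all members of $\mathcal U(t)\cap A$ treated as neighbors. By (A), its matrix $W^A(t)$ depends only on $t$ and $\mathcal U(t)$. The next three lemmas hold for any starting time, which we call $0$.

**Lemma 3.2.** *A free process $X$, with or without truncation, satisfies*
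$$\mathbf E\,\psi(d(X(t)))\le n^2\big[(1-\rho/2)^t\psi(d(X(0)))+\sigma^2/\delta^2\big].$$

*Proof.* Write $W=W^A(t)$. For $i\ne j$, Jensen's inequality gives
$$\psi((WX)_i-(WX)_j)\le\sum_{l\ne m}W_{il}W_{jm}\,\psi(X_l-X_m).\tag{3.2}$$
If $i,j$ lie in a group of size $k$, then $W_{ii}W_{ji}+W_{ij}W_{jj}\ge\alpha/(k-1)$. This event has probability $p_kk(k-1)/(n(n-1))$. Hence the coefficients in (3.2) have expected sum at most $1-\rho$.

Truncation does not increase distances. Since $\xi_i-\xi_j$ is symmetric, $\mathbf E\psi(y+\xi_i-\xi_j)=(1+q)\psi(y)+q$, where $q=\mathbf E\psi(\xi_i-\xi_j)\le2\lambda^2\sigma^2=\rho\sigma^2/(2\delta^2)$. Thus $v(t)=\max_{i,j}\mathbf E\psi(X_i(t)-X_j(t))$ satisfies $v(t+1)\le(1-\rho/2)v(t)+q$. Iterate and sum over pairs. ∎

The *low set* of a state $x$ is $\{i:x_i\le\min x+r\}$. The state is *linked* if an agent in the low set is within $\epsilon$ of an agent outside it.

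**Lemma 3.3.** *From a linked state, with probability at least $e^{-C\Lambda}$, the minimum opinion rises by at least $2h$ within $C\Lambda$ steps.*

*Proof.* Choose $k\ge2$ with $p_k\ge p/n$, and let $T_0=\lceil n^2\log(2n^2)/(\alpha k)\rceil$. We prescribe at most $T_0+2$ groups of size $k$. They occur with probability at least $(p/n^{k+1})^{T_0+2}\ge e^{-C\Lambda}$. Meanwhile the state differs from the product of the matrices applied to $x(0)$ by at most $(T_0+2)\delta\le h$ in each coordinate.

Let $a=\min x(0)$. The first group contains a linking pair, whose low member is $i$. Then $z=W(0)x(0)$ satisfies
$$a+\alpha r/n\le z_i\le a+r+(1-\alpha)\epsilon=a+\epsilon-3r.$$
Let $B=\{l:z_l\le a+\epsilon-3r\}$. Since $2h\le3r$, its members are within $\epsilon$ of each other, and they remain so while only subsets of $B$ are selected.

If $|B|\le k$, the second group contains $B$. Each member of $B$ gives weight at least $\alpha/n$ to $z_i$. Every other agent keeps weight at least $\alpha$ on its own value, which exceeds $a+\epsilon/2$. So the minimum becomes at least $a+\alpha^2r/n^2-h\ge a+2h$.

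If $|B|>k$, we use only subsets of $B$ and choose the last $T_0$ groups first. By (A), the product $P$ of their matrices on $B$ does not depend on the second group. If these groups were independent and uniform, the argument of (3.2), applied to the rows of $P$, would give
$$\mathbf E\|P_{l\cdot}-P_{i\cdot}\|_\infty\le(1-\alpha k/n^2)^{T_0}\le1/(2n^2).$$
Hence for some choice every row is within $1/(2n)$ of row $i$. Take $m$ with $P_{im}\ge1/n$, so that all entries of column $m$ are at least $1/(2n)$. Let the second group contain $i$ and $m$. Every member of $B$ then ends with weight at least $\alpha/(2n^2)$ on $z_i$. The minimum is at least $a+\alpha^2r/(2n^3)-h=a+3h$. ∎

**Lemma 3.4.** *From any state, the first time at which $d(x(t))\le\epsilon/2$ has mean at most $e^{C\Lambda/h}/\sigma^2$.*

*Proof.* Suppose that $a=\min x(0)<1-\epsilon/2$, and put $T_1=\lceil900nh^2/\sigma^2\rceil$. We claim that the minimum reaches $a+h$ within $T_1+C\Lambda$ steps with probability at least $e^{-C\Lambda}/10$. At most $\lceil1/h\rceil$ consecutive successes force $d\le\epsilon/2$, so the claim implies the lemma.

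Let $A$ be the low set, and let $X$ be the untruncated free process on $A$ started from zero. Condition on the groups. Let $\pi(T_1)$ be uniform on $A$, and put $\pi(t)^\top=\pi(t+1)^\top W^A(t)$. Then $\pi(t)^\top X(t)$ is a martingale whose increments are bounded by $\delta\le h/2$ and have variance at least $\sigma^2/n$.

By optional stopping of its square, it leaves $(-h/2,2h)$ by time $T_1$ with probability at least $0.99$. Its mean is zero, so it leaves at the top with probability at least $0.15$. By Lemma 3.2 and (3.1),
$$\mathbb P\Big\{\max_{t\le T_1}d(X(t))>h/2\Big\}\le\frac{Cn^3(\lambda h)^2}{\rho\,\psi(h/2)}\le0.05.$$
Thus, with probability at least $1/10$, $\min X$ reaches $h$ by time $T_1$ without first going below $-h$.

Let $\tau$ be the first time at which $x$ is linked or $\min x\ge a+h$. One step after an unlinked state with low set $A$, the set $A$ has diameter at most $r+2\delta$, and all other agents lie at least $\epsilon-2\delta$ above it. The new low set is therefore $A$, unless the new state is linked. So before $\tau$ the agents of $A$ use the matrices $W^A$, and they are too low to be truncated at $1$. It follows that $\min x(t)\ge a+\min X(t)$ for $t\le\tau$.

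On the event above, $\tau\le T_1$ and $\min x(\tau)\ge a-h$. If $x(\tau)$ is linked, Lemma 3.3 completes the claim. ∎

*Proof of Theorem 3.1.* Let $T=\lceil e^{\lambda\epsilon/4}/\sigma^2\rceil$ and $t\ge2T$. Let $\tau$ be the first time from $t-2T$ on at which $d\le\epsilon/2$. Lemma 3.4 and (3.1) give $\mathbb P\{\tau>t-T\}\le e^{-\lambda\epsilon/8}$.

On $\{\tau\le t-T\}$, run the truncated free process $X$ on $\mathcal V$ from $x(\tau)$. It agrees with $x$ until its diameter exceeds $\epsilon$. By Lemma 3.2, this happens before time $t$ with probability at most
$$\frac{n^2}{\psi(\epsilon)}\Big(\frac{2\psi(\epsilon/2)}\rho+\frac{2T\sigma^2}{\delta^2}\Big)\le\frac{Cn^2}{\rho}\big(e^{-\lambda\epsilon/2}+\lambda^2e^{-3\lambda\epsilon/4}\big)\le e^{-\lambda\epsilon/8}.$$
Here we used (3.1) and its consequence $\lambda\le(\lambda\epsilon)^2$.

Since $T\rho\ge2\lambda\epsilon$, Lemma 3.2 also bounds the conditional mean of $\cosh(\lambda d(X(t)))$ by $1+2n^2$. Jensen's inequality yields
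$$\mathbf E\,d(x(t))\le\lambda^{-1}\log(2+4n^2)+2e^{-\lambda\epsilon/8}\le8\lambda^{-1}\log n .$$
This is the stated bound, and it is at most $\epsilon$ by (3.1). ∎

### 3.2 The critical noise of symmetric systems

Now let $n\to\infty$. Fix $\epsilon$, a maximal group size $K$, the numbers $p_0,\dots,p_K$ and $\gamma_2,\dots,\gamma_K$, and $M\ge1$. The noise law and the initial state may vary with $n$, subject to $\delta\le M\sigma$.

**Theorem 3.5.** *In this setting assume (S), and suppose that $\ell_n=\sigma\sqrt{2n/\kappa}\,\log n\to\ell\in[0,\infty)$.*

1. *If $\ell<\min\{2\epsilon,1\}$, then $D\to\ell$.*
2. *If $\ell>2\epsilon$, then $D\to1$.*

**Corollary 3.6.** *In the same setting let $\epsilon<1$, and let the noise be distributed as $\sigma\zeta$, for a fixed bounded $\zeta$ of mean zero and variance one. Let $\sigma_n^*$ be the supremum of those $\bar\sigma$ for which quasi-synchronization i.m. holds for all $\sigma\le\bar\sigma$ and all initial states. Then*
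$$\sigma_n^*=(1+o(1))\,\frac{\epsilon\sqrt{\kappa/2}}{\sqrt n\,\log n}.$$
*For the DW model this equals $(1+o(1))\epsilon/(\sqrt n\log n)$ for every fixed $\beta\in(0,1)$.*

Indeed, a sequence with $\limsup\ell_n<\epsilon$ has $\limsup D<\epsilon$, by part 1 along convergent subsequences. A sequence with $\ell$ slightly above $\epsilon$ has $D\to\ell>\epsilon$.

The proof of Theorem 3.5 uses four lemmas. Constants may depend on all fixed parameters, and $n$ is large. Put $s=\sigma\sqrt n\to0$. There are two regimes:

- **Regime I:** $s\ge n^{-2/5}$. Put $b=B=ns^2$.
- **Regime II:** $s<n^{-2/5}$. Put $b=1$ and $B=1/s$.

In both, $b=o(n)$ and $\log(1/\sigma)=o(B)$.

We follow the Markov chain $z(t)=W(t)x(t)$. One step takes $z$ to $z+\xi$, then to $x=\Pi(z+\xi)$, and then to $z'=Wx$. Let $y_i(z)=z_i-n^{-1}\sum_jz_j$. Note that $|y_i(x)-y_i(z)|\le2\delta$.

The matrix $W$ is doubly stochastic, and its nonzero entries are at least some fixed $w>0$. So it preserves the mean and does not increase $\sum_lf(x_l)$ for convex $f$. If $i,j$ are neighbors, then moreover
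$$\sum_lf(x_l)-\sum_lf((Wx)_l)\ge w\Delta_f(x_i,x_j),\qquad\Delta_f(u,v)=f(u)+f(v)-2f\Big(\frac{u+v}2\Big).\tag{3.3}$$
To see this, in row $i$ move weight $w$ from each of $x_i,x_j$ to their midpoint, and apply Jensen's inequality to every row.

**Lemma 3.7.** *For fixed $\omega>0$, the first time at which $\sum_iy_i(z(t))^8\le\omega b$ has mean at most $e^{o(B)}$, uniformly in the starting state.*

*Proof.* Let $g$ be the even $C^1$ function that equals $y^8$ for $|y|\le\epsilon/2$ and is affine on either side. Put $H(z)=n^{-2}\sum_{i,j}g(z_i-z_j)\le1$. This is comparable to $n^{-1}\sum y_i^8$, so it suffices to reach $H\le u:=c\omega b/n$. Note that $u\ge cs^{5/2}$.

Write $H(z+\xi)=H(z)+L+Q$, where $L=\nabla H(z)\cdot\xi$ and $Q\ge0$. Let $S=H(x)-H(z')\ge0$. Truncation does not increase $H$, so $H(z')-H(z)\le Z:=L+Q-S$. With $r_{ij}=|x_i-x_j|$, Taylor's formula gives
$$Q\le C\sigma^2n^{-2}\sum_{r_{ij}\le\epsilon}r_{ij}^6+C\sigma^8.$$

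By convexity, $H(z')\le n^{-2}\sum_{i,l}g(z'_i-x_l)$. If $r_{ij}\le\epsilon$ and $x_l$ lies between $x_i$ and $x_j$, then $\Delta_g(x_i-x_l,x_j-x_l)\ge cr_{ij}^8$. This follows by integrating $g''$ over the points at distance between $r_{ij}/8$ and $r_{ij}/4$ from $x_l$, on the side of the farther endpoint.

Each pair is selected with probability at least $c/n^2$, and a group contains at most $K^2$ pairs. Label the agents in increasing order of $x$, and apply (3.3) to each $g(\cdot-x_l)$. We get
$$\mathbf E[2Q-S\mid\xi]\le n^{-3}\sum_{i<j,\ r_{ij}\le\epsilon}\Big(Cs^2r_{ij}^6-c\,\frac{j-i}n\,r_{ij}^8\Big)+C\sigma^8.$$
A term with $j-i=k$ is positive only if $r_{ij}^2\le Cns^2/k$. It is therefore at most $Cs^2r_{ij}\min\{1,(ns^2/k)^{5/2}\}$. Also $\sum_ir_{i,i+k}\le k$, and $\sum_kk\min\{1,(v/k)^{5/2}\}\le Cv^2$ for all $v>0$. Hence
$$\mathbf E[2Q-S]\le C_1s^6/n.\tag{3.4}$$

Let $A=C_2ns^4u^{-3/4}$, with $C_2$ large. We claim that whenever $H=H(z)\ge u$,
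$$\mathbf E\big[-Z+AZ_-^2/(4H)\big]\ge C_1s^6/n.\tag{3.5}$$
If $\mathbf EQ\ge2C_1s^6/n$, this follows from (3.4). Otherwise $\mathbf EQ^2\le C\sigma^2\mathbf EQ\le Cs^8/n^2$. Convexity gives $\nabla H\cdot y\ge H$, and Hölder's inequality gives $\|y\|_2^2\le CnH^{1/4}$. Thus $\mathbf EL^2\ge cs^2H^{7/4}/n^2$, and $\mathbf EQ^2=o(\mathbf EL^2)$.

Since $\mathbf EL=0$ and $\mathbf EL^4\le C(\mathbf EL^2)^2$, we have $\mathbf EL_-^2\ge c\,\mathbf EL^2$. Therefore $\mathbf EZ_-^2\ge\frac12\mathbf EL_-^2-\mathbf EQ^2\ge cs^2H^{7/4}/n^2$. Together with (3.4), this proves (3.5).

Now use $(1+v)^{-A}\ge1-Av+A^2v_-^2/2$ for $v>-1$. By (3.5), while $H\ge u$ the quantity $(H+u)^{-A}$ gains at least $2^{-A-1}AC_1s^6/n$ per step in expectation. It never exceeds $u^{-A}$. So the mean hitting time is at most $C(2/u)^As^{-10}$.

In regime I, $A\log(2/u)\le Cns^{5/2}\log(1/s)=o(B)$. In regime II, $A\log(2/u)\le Cn^{7/4}s^4\log n=o(1/s)$. ∎

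The next two lemmas share a construction. Fix a small $\eta\in(0,\epsilon/6)$, and put $R=\epsilon-3\eta$. Let $f_0(y)$ be either $y^8$ or $\cosh(\theta y)$ with $\theta$ large. Define an even function $f$ on $[-2,2]$ by $f=f_0$ on $[-R,R]$ and
$$f(R+v)=f_0(R)+f_0'(R)(v-v^2/8),\qquad v\ge0.$$
Put $F(z)=\sum_if(y_i(z))$. The concavity beyond $R$ makes the noise itself reduce, on average, the contribution of distant agents.

Consider a step from a state with $\sum y_i(z)^8\le C\omega b$, where $\omega$ is small. Let $I=\{i:|y_i(z)|\le R+\eta\}$ and $O=\mathcal V\setminus I$. Call $i$ *central* if $|y_i(x)|\le\eta$. Every agent of $I$ is within $\epsilon$ of every central agent. The number $N$ of noncentral agents satisfies
$$N\le(2/\eta)^8\sum_iy_i(z)^8=o(n).\tag{3.6}$$
In regime II this forces $N=0$ and $O=\emptyset$. Call a group *tame* if it has at most one noncentral member.

In such a step, truncation does not increase $F$. To see this, truncate at $0$ by continuously raising the lowest coordinates. The derivative of $F$ has the sign of $f'(y_{\min})-n^{-1}\sum f'(y_i)$. If $y_{\min}\ge-R$, this is nonpositive because $f'(y_i)\ge f'(y_{\min})$ for all $i$. Otherwise $f'(y_{\min})\le-f_0'(R)/2$. The average is at least $-f_0'(R)/2$, because $|f'|\le f_0'(R)$ everywhere, $|f'|\le f_0'(R)/4$ on $[-R/2,R/2]$, and all but $o(n)$ of the $y_i$ lie there. Truncation at $1$ is symmetric.

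**Lemma 3.8.** *For fixed $\omega>0$, $\ \limsup_t\mathbb P\{\sum_iy_i(z(t))^8>\omega b\}\le e^{-cB}$.*

*Proof.* Take $f_0=y^8$. Then $F$ is comparable to $\sum y_i^8$ and to $\sum_Iy_i^8+|O|$. It suffices to treat the event $F>\omega b$ for small $\omega$. Suppose that $F=F(z)\le\omega b$.

A tame group does not increase $F$, and it lowers $F$ by at least $c(x_i-x_j)^8$ for any pair of neighbors $i,j$ in it. If all agents with neighbors have $|y|\le R$, this is (3.3). Otherwise one of them has $R<|y|\le R+4\eta$ and a central neighbor. Then $\sum y^8$ drops by a constant independent of $\eta$, while $|f-f_0|\le C\eta$ on $[-R-4\eta,R+4\eta]$. So the claim holds once $\eta$ is fixed small enough.

Sum over $i\in I$ and central $j$. The mean of the central $y_j(x)$ has modulus at most $2N/n$. By Jensen's inequality, the expected decrease from tame groups, given $x$, is at least
$$\frac cn\sum_Iy_i(z)^8-C(N/n)^8-C\sigma^8.$$
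The other groups have probability at most $C(N/n)^2$, and any group changes $F$ by at most $C$.

For the noise, put $e_i=\xi_i-n^{-1}\sum_j\xi_j$ and $y_i=y_i(z)$. Then
$$F(z+\xi)-F\le\sum_if'(y_i)e_i+C\sigma^2\sum_Iy_i^6+Cn\sigma^8-c\sum_Oe_i^2 .$$
Let $\lambda=\lambda_0$ in regime I and $\lambda=\lambda_0/s$ in regime II, where $\lambda_0$ is small. We have $(f')^2\le Cf$, $\mathbf Ee_i^2\ge\sigma^2/2$ and $\lambda\sum_Oe_i^2=o(1)$. Separate the two random sums by Cauchy-Schwarz, and apply Hoeffding's lemma to the first. This gives
$$\log\mathbf Ee^{\lambda(F(z+\xi)-F)}\le C\lambda^2\sigma^2F+\lambda\Big(C\sigma^2\sum_Iy_i^6+Cn\sigma^8-c\sigma^2|O|\Big).$$

We combine this with the effect of the group, using $e^{-\lambda v}\le1-c\min\{\lambda,1\}v$ for $0\le v\le C$. Young's inequality absorbs the sixth powers into the eighth powers. In regime I we also have $(N/n)^2\le C\omega\sigma^2F$. For small $\lambda_0$ and $\omega$ the result is
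$$\log\mathbf Ee^{\lambda(F(z')-F)}\le\begin{cases}\lambda(-c\sigma^2F+Cs^8)&\text{in regime I},\\-cF/n+Cs^4&\text{in regime II}.\end{cases}$$
Both bounds are negative when $F\ge\omega b/2$ and at most $o(1)$ otherwise. Hence $\mathbf Ee^{\lambda F(z')}\le e^{\lambda F}+e^{\lambda\omega b/2}$ whenever $F\le\omega b$.

By optional stopping, a chain started with $F\le\omega b/2$ exceeds $\omega b$ within $T$ steps with probability at most $(T+1)e^{-\lambda_0\omega B/2}$. Take $T=\lceil e^{\lambda_0\omega B/4}\rceil$. By Lemma 3.7, the chain visits $\{F\le\omega b/2\}$ during $[t-T,t]$ except with probability $e^{o(B)}/T$. Adding the two probabilities proves the lemma. ∎

**Lemma 3.9.** *If $\ell/2<r<\epsilon$, then $\limsup_t\mathbf E\,\#\{i:|y_i(z(t))|>r\}\to0$ as $n\to\infty$.*

*Proof.* Put $\eta_1=6\eta/w$, and choose $\eta$ so small that $r\le R$ and $\eta_1+\ell/(2-2\eta)<r$. Take $f_0=\cosh(\theta y)$ with $\theta=(1-\eta)\sqrt{2\kappa}/s$. Consider a step from a state with $\sum y_i^8\le\omega b$.

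We have $|f'|\le\theta f$, $f''\le\theta^2f$ and $\theta\delta\to0$. In particular, $f(y_i(x))=(1+o(1))f(y_i(z))$. For $i\in I$, the noise raises $f(y_i)$ in expectation by at most $(1+o(1))(1-\eta)^2(\kappa/n)f(y_i)$. For $i\in O$, it lowers $f(y_i)$ in expectation by at least $c\sigma^2f(y_i)$, since there $f''=-f_0'(R)/4$ and $f\le3f_0'(R)$.

The groups are of three kinds.

- Suppose that a tame group contains an agent $i$ who has a neighbor and satisfies $|y_i|>\eta_1$. Then $|y_i|\le R+4\eta$, and every member ends within $(1-w)|y_i|+\eta\le\min\{|y_i|,R\}-\eta$ of the mean. So $F$ drops by at least $(1-2Ke^{-\theta\eta})f(y_i)$. For each $i\in I$ with $|y_i(x)|>\eta_1$, this has probability $(1-o(1))\kappa/n$.
- Any other tame group raises $F$ by at most $Ke^{\theta\eta_1}$.
- A group that is not tame raises $F$ by at most $K$ times the largest $f(y_i)$ of a noncentral member. By (3.6), the expected contribution is at most $CNn^{-2}F\le C\omega\sigma^2F$.

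The agents with $|y_i(x)|\le\eta_1$ contribute at most $Ce^{\theta\eta_1}$ to $(\kappa/n)\sum_If(y_i)$. For small $\omega$ we therefore get
$$\mathbf EF(z')\le(1-c\sigma^2)F(z)+Ce^{\theta\eta_1}.$$

Iterate this over $T=\lceil\sigma^{-4}\rceil$ steps, discarding the paths on which $\sum y_i^8$ exceeds $\omega b$. Since $F\le ne^\theta$, Lemma 3.8 bounds the quantity in the statement by
$$C\sigma^{-2}e^{\theta(\eta_1-r)}+nTe^{-cB}.$$
Here $\sigma^{-2}=ne^{o(\theta)}$ and $\log n=\theta\ell_n/(2-2\eta)$, so both terms tend to zero. ∎

For the lower bounds, let $\ell>0$ and fix a new small $\eta>0$. An agent *descends by $a$* in $T$ steps if the partial sums $S_u$ of its noise satisfy $|S_u+au/T|\le\eta$ for all $u\le T$. Suppose that such an agent starts at $v$. As long as it has had no neighbor, its opinion after $u$ steps is at most
$$\max\Big\{v+S_u,\ \max_{j\le u}(S_u-S_j)\Big\}\le\max\{v-au/T+\eta,\ 2\eta\}.\tag{3.7}$$
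An agent is *idle* in a period if it belongs to no group of size at least two. From now on $T=\lceil n\log n/(2\kappa)\rceil$ and $T'=\lceil n\log^{3/2}n\rceil$, and "w.h.p." means with probability $1-o(1)$.

**Lemma 3.10.** *Let $0<a<\ell/2$. There is $\chi\in(0,1)$ such that, among any $n^{1-o(1)}$ given agents, w.h.p. at least $n^\chi$ are idle and descend by $a$ in the next $T$ steps. Also, a given agent descends by $1$ in $T'$ steps with probability $n^{-o(1)}$.*

The proof is in the Appendix.

*Proof of Theorem 3.5, part 1.* Lemma 3.9 gives $\limsup D\le\ell$. For the converse, let $0<a<\ell/2$. We first show that the mean opinion $m(t)$ is rarely near the boundary.

Choose a nondecreasing $C^2$ function $\phi$ with $\phi(v)\le v$, which equals $v$ for $v\le1-\eta$ and is constant on $[1,\infty)$. Put
$$\tilde m(t)=\frac1n\sum_i\phi(z_i(t))\in[m(t)-\eta,m(t)],\qquad J(t)=\frac1n\sum_i(z_i(t)+\xi_i(t+1))_- .$$
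Since $\phi(\Pi v)=\phi(v)+v_-$, we have $\tilde m(t+1)=\tilde m(t)+J(t)+Y(t)$, where $Y$ collects the effects of noise and averaging.

Let $N_1=\#\{i:z_i(t)>1-2\eta\}$. Only these agents can meet the nonlinear part of $\phi$. Hence, given $z(t)$, we have $|\mathbf EY|\le CN_1/n^2$ and $\mathbf EY^2\le C/n^2$. Also $|Y|+J=o(1)$. The expected increment of $(a-\tilde m)_+^2$ is therefore at most
$$-\eta\,\mathbf E[J;\ \tilde m\le a-\eta]+Cn^{-2}\big(1+\mathbf E[N_1;\ \tilde m<a]\big).$$
When $\tilde m<a$, the agents counted by $N_1$ have $y_i>1/2>\ell/2$, so Lemma 3.9 applies to them. Summing over time shows that the upper long-run average of $\mathbf E[J;\ \tilde m\le a-\eta]$ is at most $C/n^2$.

By Markov's inequality, at least $\eta n/2$ opinions are always at most $m+\eta$. Suppose that $m(t)\le a-3\eta$. By Lemma 3.10, w.h.p. $n^\chi$ of these agents are idle and descend by $a$. Truncation pushes each of them up by a total of at least $\eta$.

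W.h.p. the partial sums of the average noise also stay below $\eta$ during these $T$ steps. If $m$ passes $a-\eta$, the preceding values of $J$ must then sum to at least $\eta$. Whether or not it does, w.h.p.
$$\sum_{u=t}^{t+T-1}J(u)\mathbf 1\{\tilde m(u)\le a-\eta\}\ge\eta n^{\chi-1}.$$
So the upper long-run average of $\mathbb P\{m\le a-3\eta\}$ is at most $CTn^{-1-\chi}\to0$. By reflection, the same holds for $\mathbb P\{m\ge1-a+3\eta\}$.

When $m(t)$ lies between these two values, Lemma 3.10 and (3.7) give w.h.p. an opinion at most $m(t)-a+5\eta$ at time $t+T$. By reflection, there is also one at least $m(t)+a-5\eta$. Hence $\liminf D\ge2a-10\eta$. Let $\eta\to0$ and $a\to\ell/2$. ∎

*Proof of Theorem 3.5, part 2.* Let $a=\epsilon+6\eta<\ell/2$ and $\mu=\log^{1/4}n$. Define $q(t)\in[0,1]$ by
$$\Phi(t)=\frac1n\sum_i\cosh(\mu(1-x_i(t)))=\cosh(\mu(1-q(t))).$$
At least $ne^{-\mu}=n^{1-o(1)}$ opinions are at most $q+\eta$. This is trivial if $q+\eta\ge1$. Otherwise it follows from $\Phi-\cosh(\mu(1-q-\eta))\ge1$, since each term is at most $e^\mu$.

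Averaging and truncation do not increase $\Phi$. The noise multiplies its expectation by at most $e^{\mu^2\delta^2/2}$, and $\mu^2\delta^2(T+T')=O(1)$. By the maximal inequality, w.h.p. $\Phi\le\mu\Phi(t)$ throughout $[t,t+T+T']$. On this event, throughout the interval, $q\ge q(t)-o(1)$ and the fraction of opinions below $q(t)-\eta$ is at most $2\mu e^{-\mu\eta}$.

In particular, $\mathbf E(q(t+T')-q(t))_-=o(1)$ uniformly in $t$. As $q$ is bounded, telescoping shows that $\mathbb P\{q(t+T')>q(t)+\eta\}$ has upper long-run average $o(1)$.

If $q(t)\le a$ and $q(t+T')\le a+\eta$, apply Lemma 3.10 and (3.7) from time $t+T'$. W.h.p. some opinion is at most $3\eta$ at time $t+T+T'$.

If $q(t)>a$, then w.h.p. $n^\chi$ opinions are at most $q(t)-\epsilon-4\eta$ at time $t+T$. W.h.p. one of these agents descends by $1$ in the next $T'$ steps. Take the one with the smallest index. By (3.7), its first neighbor would have to lie below $q(t)-\eta$. Each group is independent of all the noises and of the earlier groups. So the agent gets a neighbor in this period with probability at most $C(T'/n)\mu e^{-\mu\eta}+o(1)=o(1)$. W.h.p. it therefore ends at most at $2\eta$.

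The reflected argument applies at the same time $t+T+T'$. Hence $\liminf D\ge1-6\eta$, and $\eta$ is arbitrary. ∎

### 3.3 Failure of quasi-synchronization i.m. under history-dependent inertia

**Theorem 3.11.** *Let $n=4$, $\epsilon=1/20$, $p_2=\nu$ and $p_4=1-\nu$, where $\nu>0$ is a sufficiently small absolute constant. Let the noise equal each of $\pm\delta$ with probability $\nu$, and $0$ otherwise. For every sufficiently small $\delta$, there are coefficients $\alpha_i(t)\in[\nu,1-\nu]$, determined by $x(0),\dots,x(t)$ and $\mathcal U(t)$, such that $D\ge1/4$ for every initial state.*

*Proof.* Put $N=\epsilon/\delta$. The rule has two modes and starts in the open one.

- *Open mode.* Full groups use $1-\alpha_i=|\mathcal N_i|/4$. In groups of two, agents 1 and 4 have inertia $1-\nu$, and agents 2 and 3 have inertia $\nu$. The mode ends when $x_1,x_2\le\delta$ and $x_3,x_4\ge1-\delta$.
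- *Locked mode.* The lower of agents 1, 2 and the higher of agents 3, 4 have inertia $1-\nu$, and the others have inertia $\nu$. The mode ends when one of these two pairs has a gap above $\epsilon$, or an agent is more than $1/3$ from its pair's endpoint.

In locked mode $d\ge1/3$. We compare the durations of the two modes.

*Open phases.* A *move* is a run of at most $\lceil1/\nu\rceil$ steps with full groups, in which the only nonzero noise is one prescribed jump in the last step. Its probability is at least $\sum_{j<1/\nu}(1-9\nu)^j\nu/2\ge c$, with $c$ absolute. Full groups preserve the sum of the opinions and do not raise the maximum.

So $O(N)$ downward moves of the currently highest agent bring all opinions into $[0,\delta]$. Each full group then produces exact agreement, and $O(N)$ upward moves bring all opinions to $1/2+O(\delta)$.

Next prescribe $\lceil0.52N\rceil$ steps with group $\{2,3\}$ and noise $(-\delta,0,0,\delta)$. Each has probability at least $\nu^3/12$. Then prescribe the groups $\{1,2\}$ and $\{3,4\}$ without noise. The two pairs are now $1.04(1-\nu)\epsilon-O(\delta)>\epsilon$ apart, and $O(N)$ outward moves end the phase. Thus an open phase has mean length at most $L_1=C_\nu C^N\nu^{-1.56N}$, with $C$ absolute.

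*Locked phases.* By symmetry consider agents 1 and 2, and let them follow the locked rule forever, averaging whenever both are selected. Each such meeting takes them to a common value $Z$. The time $G$ to the next meeting satisfies $\mathbb P\{G=g\}\le\nu^{g-1}$. If they make $J_1$ and $J_2$ upward jumps in between, the next common value satisfies
$$Z'\le Z+\delta(\min\{J_1,J_2\}+\nu\max\{J_1,J_2\}).$$
For $\Psi=\nu^{-Z/(2\delta)}$ this gives, as $\nu\to0$,
$$\mathbf E(\Psi'/\Psi-1)_+\le\sum_{g\ge1}\nu^{g-1}\big[2g\nu(\nu^{-\nu g/2}-1)+g^2\nu^{2-(1+\nu)g/2}\big]=o(\nu).$$

With probability at least $\nu$, we have $G=1$ and the pair makes a single jump, which is downward. If $Z\ge\delta$, this at least halves $\Psi$. Hence $\mathbf E[\Psi'\mid Z]\le(1-\nu/4)\Psi+C_\nu$. The period before the first meeting obeys the same upper bounds with $Z=\delta$. So $\mathbf E\Psi\le C_\nu$ at every meeting, and
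$$\mathbb P\{Z>\epsilon/3\}\le C_\nu\nu^{N/6},\qquad\mathbb P\{Z>1/4\}\le C_\nu\nu^{5N/2}.$$

To end the lock before the next meeting, a pair with $Z\le1/4$ needs at least $N$ jumps, and hence $G\ge N/2$. If $Z\le\epsilon/3$, it needs $G\ge2N/3$, because one agent must rise above $\epsilon$. The probability of $G\ge g_0$ together with at least $N$ jumps is at most $\sum_{g\ge g_0}\nu^{g-1}4^g(2\nu)^N\le C_\nu(4\nu)^{g_0+N}$.

Each period between meetings therefore ends the lock with probability at most $C_\nu(4\nu)^{5N/3}$. So, whatever the past, a locked phase lasts at least $L_2=c_\nu(4\nu)^{-5N/3}$ steps with probability at least $1/2$.

The expected number of open phases begun by time $t$ is thus at most $2t/L_2+3$. The expected fraction of open time is asymptotically at most $2L_1/L_2$. Since $1.56<5/3$, this tends to zero as $\delta\to0$ when $\nu$ is small. Hence $D\ge1/3-o(1)$. ∎

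*Remark 3.12.* The proof of the main theorem of [1] uses only the bounds $\alpha\le\alpha_i(t)\le1-\alpha$ on the inertia, so Theorem 3.11 shows that it is incomplete. In its Lemma 3.6, the window in which the agents separate is random but is estimated as if it were fixed. The time needed to return is then left uncontrolled. Lemmas 3.4 and 3.7 supply that control under our hypotheses.

## 4 Conclusions and discussions

Under (A), inverse polynomial noise suffices for quasi-synchronization i.m., and the error is at most linear in the amplitude. Condition (A) cannot simply be dropped. In the symmetric setting with bounded groups, which includes the DW model, Corollary 3.6 gives the exact leading term of the critical noise. For $\epsilon<1/2$, the limiting diameter grows linearly up to twice that noise and then jumps from $2\epsilon$ to $1$.

We do not claim that the exponents in Theorem 3.1 are optimal. Theorem 3.5 leaves open the range $\min\{2\epsilon,1\}\le\ell\le2\epsilon$. It also does not cover unbounded groups, or HK weights in groups of three or more.

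## Appendix

*Proof of Lemma 3.10.* Consider a descent by $a$ in $T_*\in\{T,T'\}$ steps, and put $v=\sigma^2T_*\to0$. Tilt the noise exponentially so that its mean is $-a/T_*$. Since $\delta/v\to0$, the tilting parameter is $-(1+o(1))a/v$, and the tilted variance of $S_{T_*}$ is $(1+o(1))v$.

By Kolmogorov's inequality, with tilted probability at least $1/2$ the path stays within $2\sqrt v$ of its mean. On this event the likelihood ratio is $\exp(-(1+o(1))a^2/(2v))$, which therefore bounds the probability of descending from below.

For $T'$ the exponent is $O(\sqrt{\log n})$, which proves the second statement. For $T$ we have $v\sim\ell^2/(4\log n)$, so the probability is at least $n^{-2a^2/\ell^2-o(1)}$.

Independently of the noise, an agent is idle with probability $(1-\kappa/n)^T=n^{-1/2+o(1)}$. Two given agents are both idle with probability at most $(1-2\kappa/n+C/n^2)^T$, which is $1+o(1)$ times the product of their individual probabilities. The number of idle descending agents thus has mean at least $n^{1/2-2a^2/\ell^2-o(1)}$, and its variance is of smaller order than its squared mean. Chebyshev's inequality gives the first statement for any $0<\chi<1/2-2a^2/\ell^2$. ∎
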